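# The Communication Complexity of Differentially Private Backpropagation in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated learning (VFL), a device trains its model using feedback that a server computes from data the device must not learn. Zeroth-order protocols protect this feedback with scalar noise, but they upload new embeddings for every direction they probe. We prove that this cost cannot be avoided. Consider $n$ records, $k$-dimensional embeddings, $d\ge k$ device parameters and gradient accuracy $\alpha$, and put $m=\min\{d,\lceil k/\alpha^2\rceil\}$. When there are enough records for central $(\epsilon,\delta)$-differential privacy (DP) but too few for local DP, one private backward pass takes

$$\widetilde\Theta\Big(\frac{km}{\alpha^2}\Big(1+\frac{m}{n\epsilon^2}\Big)\Big)$$

bits. Without privacy, $\widetilde O(k/\alpha^2)$ bits suffice. The lower bound holds for all protocols, with a trusted server and unlimited interaction and computation. A zeroth-order protocol with scalar replies attains it. The same formula gives the cost of an entire training run for least squares and other generalized linear losses. The proof shows that any short protocol behaves like one that probes a few parameter directions.

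## I. Introduction

VFL splits a model between devices, which hold features, and a server, which combines their embeddings and evaluates the loss [1], [2]. Backpropagation makes this arrangement cheap. The server returns the gradient of the loss with respect to an embedding, and the device multiplies it by a Jacobian that never crosses the network. The traffic per record therefore does not depend on the number of parameters.

The returned vector reveals information about the label and the other devices' features. The server can add noise to each such vector, but then about $k/(\epsilon\alpha)^2$ records are needed to average the noise away. It would rather add noise once, to the gradient of the whole dataset. That gradient, however, depends on Jacobians that the server does not have.

### A. Zeroth-Order Feedback

Zhang, Chen, Han, Liu and Brinton [1] address this with DPZV. The device uploads embeddings at two perturbed parameter vectors, and the server returns one noisy loss difference averaged over a batch. Noise is now added after aggregation, but each reply describes only one direction in parameter space.

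The goal of [1] is to minimize total communication at a given privacy level and accuracy. Neither that paper nor, to our knowledge, later work determines this minimum. This leaves the following question:

> ***Can a private protocol combine the accuracy of aggregate noise with the communication cost of backpropagation, or must it pay for each direction separately?***

### B. Summary of Contributions

We show that it must pay for each direction. Define

$$m=\min\{d,\lceil k/\alpha^2\rceil\},\qquad \mathcal V^*=\frac{km}{\alpha^2}\Big(1+\frac{m}{n\epsilon^2}\Big).\tag{1}$$

- We give a variant of DPZV that computes a private gradient with $\widetilde O(\mathcal V^*)$ bits. It remains private when the device knows every batch (Sec. IV, V).
- Our main theorem shows that every private protocol needs $\Omega(\mathcal V^*)$ bits, until $n$ comes within a logarithmic factor of $k/(\epsilon\alpha)^2$. It assumes no oracle model, message format or noise distribution (Sec. VI).
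- For generalized linear losses, both bounds hold for the whole task of finding an $\alpha$-stationary point. For smooth nonconvex models, they match in $k,d,n,\epsilon$ at every fixed accuracy (Sec. VI).

| Number of records | Bits for one backward pass | Attained by |
|---|---|---|
| $n\ll\sqrt m/(\epsilon\alpha)$ | no private protocol exists | |
| $\sqrt m/(\epsilon\alpha)\ll n\ll k/(\epsilon\alpha)^2$ | $\widetilde\Theta(\mathcal V^*)$ | zeroth-order feedback |
| $n\gg k/(\epsilon\alpha)^2$ | $O(k/(\epsilon\alpha)^2)$ | noisy backpropagation |
| without privacy | $\widetilde O(k/\alpha^2)$ | backpropagation |

The table assumes $n\gg\alpha^{-2}$, $\alpha\le\epsilon\le1$, $k\gtrsim\ln n$ and $\delta\le(nk)^{-5}$. Tildes and $\ll$ hide powers of $\ln(nk/\delta)$.

For example, take $k=d$, constant $\alpha$ and $\epsilon$, and $n=\widetilde\Theta(\sqrt d)$. Privacy raises the cost from $\widetilde O(d)$ to $\widetilde\Theta(d^{5/2})$ bits, which is the cost of uploading every Jacobian in full.

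## II. Related Work

### A. Privacy and Communication in Federated Learning

For mean estimation on horizontally partitioned data, privacy and compression can be obtained together at little extra cost, both locally [3] and with a trusted server [4]. Our theorem shows that vertical partitioning behaves differently.

McGregor et al. [5] proved accuracy lower bounds for two-party DP and connected privacy to information cost. Minimax rates on vertically split data are studied for correlation in [6] and for linear regression in [7]. These works concern the accuracy that mutually distrustful parties can achieve. Our server is trusted, so central accuracy is attainable, and the question is its cost in bits.

Hadar et al. [8] determined the communication needed to estimate a correlation without privacy. Lemma VI.6 rests on an infinitesimal version of their inequality, which we prove directly.

### B. Zeroth-Order Optimization and Lower Bounds

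Adding scalar noise to clipped finite differences is due to [9], [10], and [1] brought it to VFL. Our algorithm combines it with projection onto a subspace computed without the protected data, as in [11].

Menart and Nikolov [12] prove lower bounds on the number of gradient queries in private optimization, including for oracles of limited capacity. There a whole gradient costs one query. Here neither party can form a gradient alone.

Two further ideas influenced the proof. Lifting theorems fix the input blocks on which a transcript has revealed too much [13], and Lemma VI.7 does this for subspaces. Query lower bounds for PCA track the overlap of adaptive directions with a planted vector [14], and Lemma VI.8 tracks the same quantity by a different method.

## III. Preliminaries

### A. System Model

Record $i\in[n]$ has a part $x_i$ on the device and a part $y_i$ on the server. The device has parameters $w\in\mathbb R^d$ and computes embeddings $h(w;x_i)\in\mathbb R^k$, where $k\le d$. The objective is

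$$F(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad f_i(w)=\mathcal L(h(w;x_i);y_i).$$

Here $y_i$ includes the label and any embeddings from other devices. Merging those devices with the server can only help a protocol, so our lower bound applies to each link of a larger system.

**Assumption III.1.** The maps $h(\cdot;x)$ and $\mathcal L(\cdot;y)$ are differentiable and 1-Lipschitz, $\|h(0;x)\|\le1$, and each $f_i$ is 1-smooth.

By the chain rule, $\nabla f_i=J_i^\top r_i$, where $J_i$ is the Jacobian of the embedding and $r_i=\nabla_h\mathcal L$. This gives the basic task.

**Definition III.2 (Backward problem).** The device holds $J_1,\dots,J_n\in\mathbb R^{k\times d}$ of operator norm at most 1. The server holds $r_1,\dots,r_n\in\mathbb R^k$ of norm at most 1. A protocol has *error* $\alpha$ if, on every input, the device outputs $\hat g$ with

$$\mathbb E\|\hat g-g\|\le\alpha,\qquad g=\frac1n\sum_iJ_i^\top r_i.$$

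### B. Protocols and Differential Privacy

A *$V$-bit protocol* has public coins $\omega$ and, for each $\omega$, a complete binary tree of depth $V$. Each internal node belongs to one party. That party sends 1 with a probability that is a measurable function of $\omega$, the node and its own input. The transcript $\Pi$ is the leaf reached.

This description covers private coins. We may take the output to be a function of $\omega$, $\Pi$ and the device's input, since averaging over the device's private coins does not increase the error.

**Definition III.3.** A protocol is *$(\epsilon,\delta)$-private* if the following holds for every device input and every two server inputs that differ in one record. The corresponding laws $P,P'$ of $(\omega,\Pi)$ satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$.

This is the honest-but-curious model of [1]. The device's data need no protection from the server. Throughout, $\epsilon\le1$ and $\delta\le1/2$.

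We use three facts about Gaussian DP (GDP) [15], each valid for a fixed pair of neighboring inputs:

1. Adding $\mathcal N(0,\sigma^2)$ to a scalar of sensitivity $s$ is $(s/\sigma)$-GDP.
2. Under adaptive composition, the squares of the GDP parameters add.
3. A $\mu$-GDP mechanism is $(\epsilon,\Phi(-\epsilon/\mu+\mu/2))$-DP.

### C. Challenges and Motivation

The first difficulty is that the device must know which records to embed, whereas amplification by subsampling needs a secret sample (see, e.g., [16]). The analysis in [1] credits the sampling rate $B/n$, and uses noise of standard deviation $2C\sqrt T/(n\mu)$ for $T$ rounds with clipping level $C$. For a record that appears in $TB/n$ known batches, composition gives the parameter $\mu\sqrt{n/B}$ rather than $\mu$. Our algorithm therefore uses no amplification.

The second difficulty concerns the lower bound. A protocol can probe one direction cheaply and spend its entire privacy budget on it. This produces a large total Fisher information while revealing almost nothing about the gradient. We must show that learning many directions is expensive, even for protocols whose messages refer to no directions at all.

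## IV. Methodology

For a horizon $T$ and an accuracy $\alpha\le\min\{\epsilon,1/2\}$, set $\Lambda=\ln(2/\delta)$ and

$$\lambda=\frac\alpha m,\qquad C=2\sqrt{\ln(1/\alpha)},\qquad B=\Big\lceil\frac{128C^2\Lambda}{\alpha^2}\Big(1+\frac{Tm}{n\epsilon^2}\Big)\Big\rceil.\tag{2}$$

### A. Device Computation and Uplink

A direction that barely changes the embeddings barely changes the loss. The device therefore works in the span of the top $m$ eigenvectors of $\Sigma=\frac1n\sum_iJ_i^\top J_i$, which it computes locally. It probes a random orthogonal basis of this space.

### B. Server Computation and Downlink

The server answers each probe with one clipped, noisy scalar. It evaluates only the loss and keeps no state between probes. Below, $\mathrm{clip}_C$ denotes projection onto $[-C,C]$.

**Algorithm 1.** Start from $w_0=0$. For $t=0,\dots,T-1$:

1. The device computes the span $H$ of the top $m$ eigenvectors of $\Sigma$ at $w_t$. It draws a uniformly random orthogonal basis $u_1,\dots,u_m$ of $H$ with $\|u_j\|=\sqrt m$.
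2. For $j=1,\dots,m$:
   - Public coins select a uniformly random batch $I_j\subseteq[n]$ of size $B$.
   - *(Forward)* For $i\in I_j$, the device uploads $h_{ij}^\pm$, which is $h(w_t\pm\lambda u_j;x_i)$ rounded to Euclidean accuracy $\lambda\alpha/2$.
   - *(Backward)* The server draws $z_j\sim\mathcal N(0,\alpha^2)$ and computes
   $$\frac1B\sum_{i\in I_j}\mathrm{clip}_C\Big(\frac{\mathcal L(h_{ij}^+;y_i)-\mathcal L(h_{ij}^-;y_i)}{2\lambda}\Big)+z_j.$$
   It clips this value to $[-C,C]$, rounds it to the nearest multiple of $\alpha$, and sends the result $\Delta_j$.
3. The device sets $\hat g_t=\frac1m\sum_j\Delta_ju_j$ and $w_{t+1}=w_t-\hat g_t$.

## V. Convergence and Privacy Analysis

### A. Guarantee and Discussion

**Theorem V.1.** *Suppose Assumption III.1 holds and $B\le n$. Algorithm 1 is $(\epsilon,\delta)$-private and uses $O(TkmB\ln(Tkm/\alpha))$ bits. For every $t$,*

$$\mathbb E\|\hat g_t-\nabla F(w_t)\|^2\le37\alpha^2,$$

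*and*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{2(F(0)-\inf F)}T+37\alpha^2.$$

**Discussion.** The condition $B\le n$ holds when $n\gg\alpha^{-2}+\sqrt{Tm}/(\epsilon\alpha)$. To solve the backward problem, take $h=J_iw$, $\mathcal L=\langle h,r_i\rangle$, $T=1$ and accuracy $\alpha/7$. This costs $\widetilde O(\mathcal V^*)$ bits. Formula (1) thus counts $m$ directions, about $B$ records per direction, and $k$ numbers per record.

### B. Proof of Theorem V.1

*Accuracy.* Condition on $w_t$ and write $g=\nabla F(w_t)$. If $m<d$, every unit vector $u\perp H$ satisfies

$$\langle g,u\rangle\le\frac1n\sum_i\|J_iu\|\le\sqrt{u^\top\Sigma u}\le\sqrt{k/m}\le\alpha,$$

because $\operatorname{tr}\Sigma\le k$. Hence $\|g-P_Hg\|\le\alpha$, where $P_H$ is the orthogonal projection onto $H$.

The variable $Z_{ij}=\langle\nabla f_i(w_t),u_j\rangle$ satisfies $\mathbb EZ_{ij}^2\le1$ and $\mathbb P(|Z_{ij}|>s)\le2e^{-s^2/2}$. The difference $\Delta_j-\langle g,u_j\rangle$ has the following contributions in $L^2$:

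- Finite differencing and embedding rounding contribute at most $\lambda m/2+\alpha/2=\alpha$.
- Clipping contributes at most $2\alpha$, since $\mathbb E(|Z_{ij}|-C)_+^2\le4e^{-C^2/2}=4\alpha^2$.
- Batch sampling contributes at most $B^{-1/2}\le\alpha$.
- Noise and final rounding contribute at most $2\alpha$. The final clipping only moves the reply toward its noiseless value.

Therefore

$$\mathbb E\|\hat g_t-P_Hg\|^2=\frac1m\sum_j\mathbb E(\Delta_j-\langle g,u_j\rangle)^2\le36\alpha^2.$$

Adding the orthogonal error gives $37\alpha^2$. Smoothness gives $F(w_{t+1})\le F(w_t)-\frac12\|g\|^2+\frac12\|\hat g_t-g\|^2$, and summing over $t$ proves convergence.

*Privacy.* Fix the differing record. It lies in $\mathrm{Bin}(Tm,B/n)$ batches. By a Chernoff bound, this number is at most $2TmB/n+\Lambda$ except with probability $\delta/2$. Conditional on such a schedule, the transcript is $\mu$-GDP with

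$$\mu^2=\frac{4C^2}{B^2\alpha^2}\Big(\frac{2TmB}n+\Lambda\Big)\le\frac{\epsilon^2}{8\Lambda},$$

by (2) and $\alpha\le\epsilon$. This implies $(\epsilon,\delta/2)$-DP. The exceptional schedules add $\delta/2$.

*Communication.* We have $\|\hat g_t\|\le C+\alpha$, so all embeddings have norm $O(TC)$. Each of the $Tm(2Bk+1)$ transmitted numbers therefore takes $O(\ln(Tkm/\alpha))$ bits. ∎

## VI. Communication Lower Bound

### A. Guarantee and Discussion

**Theorem VI.1.** *There are absolute constants $c,C_0>0$ with the following property. Suppose that*

$$C_0\ln n\le k\le d,\qquad n^{-1/2}\le\alpha\le c,\qquad n^{-1/2}\le\epsilon\le1,\qquad\delta\le(nk)^{-5},\tag{3}$$

*and*

$$n\le\frac{c\,k}{\epsilon^2\alpha^2\ln(nk)}.\tag{4}$$

*Then every $(\epsilon,\delta)$-private protocol for the backward problem with error $\alpha$ uses at least $c\,\mathcal V^*$ bits.*

**Discussion.** Without privacy, the server can send $O(\alpha^{-2})$ sampled vectors $r_i$, using $\widetilde O(k/\alpha^2)$ bits. Privacy multiplies this cost by $m(1+m/(n\epsilon^2))$, up to logarithms. When $n=\widetilde\Theta(\sqrt m/(\epsilon\alpha))$, the bound is $\widetilde\Omega(nkm)$. For $d\le k/\alpha^2$, this is the size of the device's entire input.

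The theorem also shows that the loss of amplification in Sec. III-C cannot be repaired. In the example of Sec. I, crediting the sampling rate would give a protocol with $\widetilde O(d^2)$ bits, whereas $\widetilde\Omega(d^{5/2})$ are necessary.

It matters that privacy is statistical, as it is in [1]. With additively homomorphic encryption, used for VFL in [17], the device can aggregate encrypted vectors $r_i$ and the server can decrypt and add noise. That takes $O(nk+d)$ ciphertexts.

**Corollary VI.2 (Training).** *Let $h(w;x_i)=J_iw$ and $\mathcal L(h;y)=\Psi(h)-\langle h,y\rangle$, with $\|J_i\|\le1$ and $\|y_i\|\le1$. Suppose $\Psi$ is smooth and $\mathcal L$ is bounded below. Under (3) and (4), every private protocol whose device outputs $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|\le\alpha$ on all inputs uses $\Omega(\mathcal V^*)$ bits. If $\alpha\le\epsilon$ and $n\gg\alpha^{-2}+\sqrt m/(\epsilon\alpha)$, then $\widetilde O(\mathcal V^*)$ bits suffice.*

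*Proof.* We have $\nabla F(w)=D(w)-g$. Here $g=\frac1n\sum_iJ_i^\top y_i$, and the device knows the map $D(w)=\frac1n\sum_iJ_i^\top\nabla\Psi(J_iw)$. Thus $D(\hat w)$ solves the backward problem with error $\alpha$.

Conversely, $\inf_w\|\nabla F(w)\|=0$, since $F$ is smooth and bounded below. Given an estimate $\hat g$ with error $\alpha/3$, the device minimizes $\|D(w)-\hat g\|$ to within $\alpha/3$. Then $\|\nabla F(\hat w)\|\le2\|\hat g-g\|+\alpha/3$. ∎

**Discussion.** Least squares is the case $\Psi(h)=\|h\|^2/2$. For $\Psi(h)=\sqrt{1+\|h\|^2}$, the loss $\mathcal L/2$ satisfies Assumption III.1 and has initial gap at most 1. The lower bound therefore applies to the Lipschitz, smooth class of [1]. On split models satisfying Assumption III.1 with initial gap $O(1)$, Algorithm 1 with $T=O(\alpha^{-2})$ is within a factor $\widetilde O(\alpha^{-4})$ of the lower bound whenever $B\le n$.

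The next result shows that both ends of the matching range are correct up to logarithms.

**Corollary VI.3 (Range).** *Assume (3) with $4\alpha\le c$.*

1. *If any private protocol has error $\alpha$, then $n=\Omega\big(\sqrt m/(\epsilon\alpha\ln(nk))\big)$.*
2. *If $n$ exceeds a suitable constant times $k/(\epsilon\alpha)^2$, then $O(k/(\epsilon\alpha)^2)$ bits suffice.*

*Proof.* For part 1, the device restricts its matrices to $H$ and writes them in an orthonormal basis of $H$. It uploads approximations of norm at most 1 and operator error at most $\alpha$. The server simulates both sides of the given protocol. It returns the $m$ relevant output coordinates, projected onto the unit ball and rounded within $\alpha$.

This protocol is private, has error $4\alpha$, and uses $O(nkm\ln(nk))$ bits. If (4) holds at accuracy $4\alpha$, Theorem VI.1 gives $n^2=\Omega(m/(\epsilon^2\alpha^2\ln(nk)))$. Otherwise the claim follows from $\sqrt m\le2\sqrt k/\alpha$.

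For part 2, use the following form of the randomizer of [18]. Let $\tau=\tanh(\epsilon/2)$ and let $u_i\sim\mathcal N(0,I_k)$ be public. The server sends a sign $s_i$ with mean $\tau\|r_i\|\operatorname{sign}\langle r_i,u_i\rangle$, which is $\epsilon$-DP. Then $\tilde r_i=\sqrt{\pi/2}\,s_iu_i/\tau$ is unbiased for $r_i$ and has second moment $O(k/\epsilon^2)$. The device averages $J_i^\top\tilde r_i$ over $O(k/(\epsilon\alpha)^2)$ distinct random records. ∎

### B. Proof of Theoretical Results

We plant a direction $\theta$ that an accurate device must recover. We then show that the protocol determines a small subspace, outside which the server's messages say little about $\theta$. The lemmas are proved in the Appendix.

Put $N=nk$. By the choice of $c$ and $C_0$, both $k$ and $N$ exceed any absolute constant required below. Since $m\le N$ and $\mathcal V^*\le2N^3$, we may assume $1\le V\le N^3$.

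**The input distribution.** Set

$$A=1600,\qquad p=\min\{d,\lfloor k/(A\alpha)^2\rfloor\},\qquad\beta=A\alpha\sqrt{p/k}.$$

Then $k\le p\le N$, $p=\Theta(m)$ and $\beta\le1$. Independently draw a uniform $\theta\in\mathbb S^{p-1}$, a standard Gaussian matrix $G\in\mathbb R^{N\times p}$, and $\xi\sim\mathcal N(0,I_N)$. Put

$$Y=\beta G\theta+\xi.$$

Split the rows into $n$ blocks of size $k$. The device uses $J_i=G_i/(4\sqrt p)$, padded with zero columns, and the server uses $r_i=Y_i/(4\sqrt k)$. Each party replaces any block of norm greater than 1 by zero. These operations are local, so we obtain a private protocol on the inputs $(G,Y)$.

**Regularizing the protocol.** Let the server flip each of its bits independently with probability $N^{-8}$. This changes every transcript law by at most $N^{-5}$ in total variation. The modified protocol, which we use from now on, is therefore $(\epsilon,5N^{-5})$-private. Let $\hat\theta$ be the unit vector in the direction of the first $p$ coordinates of $\hat g$, or a fixed unit vector if they vanish.

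**Lemma VI.4 (Recovery).** $\mathbb E\langle\hat\theta,\theta\rangle\ge3/4$.

Fix $\omega$. The probability of reaching a node $v$ factors as $a_v(G)b_v(Y)$, where $e^{-K}\le b_v\le1$ and $K=8N^3\ln N$. With $v^-$ the parent of $v$, define

$$q_v(z)=\nabla_z\ln\mathbb E\,b_v(z+\xi),\qquad c_v(z)=q_v(z)-q_{v^-}(z).$$

When no argument is shown, these are evaluated at $z=\beta G\theta$. They depend on $G$ only through $G\theta$, and the proof relies on this.

Let $v_0,\dots,v_V=\Pi$ be the path taken. Differentiating the Gaussian density gives

$$q_{v_t}=\mathbb E[\xi\mid\omega,G,\theta,v_t].$$

Thus the $c_{v_t}$ are martingale differences given $(\omega,G,\theta)$. The likelihood $L_v(\theta)=a_v(G)\,\mathbb E\,b_v(\beta G\theta+\xi)$ satisfies

$$\nabla L_v(\theta)=\beta L_v(\theta)\,G^\top q_v.\tag{5}$$

Privacy enters only through the following form of a standard information bound (cf. [5], [19]).

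**Lemma VI.5 (Privacy budget).** *We have*

$$I(\xi;\Pi\mid\omega,G,\theta)\le32n\epsilon^2,\qquad\sum_{t=1}^V\mathbb E\|c_{v_t}\|^2\le64n\epsilon^2.$$

The next lemma gives the first term of $\mathcal V^*$.

**Lemma VI.6 (Total information).** $p^2/(4\beta^2)\le2V+64pn\epsilon^2$.

The second term needs two more lemmas. For a subspace $S\subseteq\mathbb R^p$, write $P=P_{S^\perp}$ and define

$$W_S(\theta)=\|P\theta\|^2P-P\theta\theta^\top P=\operatorname{dist}(\theta,S)^2\,P_{(S+\mathbb R\theta)^\perp}.$$

Call a family of subspaces $(S_v)$ *nested* if it increases along each path of the tree.

**Lemma VI.7 (Few directions are probed).** *Let $88p\ln N\le R\le N^2$. With probability at least $0.99$ over $(\omega,G)$, there is a nested family $(S_v)$, indexed by internal nodes and determined by $(\omega,G)$, with the following properties.*

1. *Every $S_v$ has dimension at most $8(V+5)/R$.*
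2. *For every non-root node $v$ and every $\theta\in\mathbb S^{p-1}$,*
$$\|W_{S_{v^-}}(\theta)\,G^\top c_v\|\le2\sqrt R\,\|c_v\|+N^{-2}.$$

Small dimension alone does not suffice, since even a line could contain $\theta$. The last lemma uses the fact that each subspace is fixed before the next bit is sent.

**Lemma VI.8 (Adaptive overlap).** *Fix $(\omega,G)$ and a nested family whose dimensions are at most $s\le p/2-1$. With expectations conditional on $(\omega,G)$,*

$$\frac{3p}8\,\mathbb E\langle\hat\theta,\theta\rangle^2\le s+1+12\beta\Big(\sum_{t=1}^V\mathbb E\|W_{S_{v_{t-1}}}(\theta)\,G^\top c_{v_t}\|^2\Big)^{1/2}.$$

**Proof of Theorem VI.1.** We have $p^2/\beta^2=kp/(A\alpha)^2$. For small enough $c$, condition (4) gives $64pn\epsilon^2\le p^2/(8\beta^2)$. Lemma VI.6 then yields

$$V\ge\frac{kp}{16A^2\alpha^2}.\tag{6}$$

Next choose

$$R=\frac{p^2}{3000^2\beta^2n\epsilon^2}=\frac{kp}{(3000A)^2n\epsilon^2\alpha^2},\qquad s=\frac{8(V+5)}R.$$

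Condition (4) gives $R\ge88p\ln N$, and (3) gives $R\le N^2$. We claim that $s\ge p/12$. This is clear if $s>p/2-1$, so assume otherwise.

Let $\mathcal E$ be the event of Lemma VI.7. By Lemma VI.4,

$$\mathbb E[\mathbf 1_{\mathcal E}\langle\hat\theta,\theta\rangle^2]\ge\frac9{16}-0.01\ge\frac12.$$

By Lemmas VI.5 and VI.7,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\|W_{S_{v_{t-1}}}(\theta)G^\top c_{v_t}\|^2\Big]\le512Rn\epsilon^2+2VN^{-4}\le625Rn\epsilon^2.$$

Average Lemma VI.8 over $\mathcal E$ and apply Jensen's inequality to obtain

$$\frac{3p}{16}\le s+1+300\beta\epsilon\sqrt{Rn}=s+1+\frac p{10}.$$

Since $p$ is large, the claim follows. Hence

$$V\ge\frac{Rp}{96}-5\ge\frac{Rp}{100}=\frac{kp^2}{100(3000A)^2\,n\epsilon^2\alpha^2}.\tag{7}$$

As $p=\Theta(m)$, inequalities (6) and (7) prove the theorem. ∎

## VII. Conclusion and Future Work

We determined, up to logarithms, the communication needed for a private backward pass when central DP is feasible and local DP is not. In that range, scalar zeroth-order feedback is optimal among all protocols. The same bound governs complete training for generalized linear losses.

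Two questions remain open. For general nonconvex training, our bounds differ by a power of $1/\alpha$. Also, the hard instance gives the server a private $k$-dimensional vector per record, such as a vector response or another device's embedding. Protecting only a label from a small set may cost less.

## Appendix

### A. Preliminaries

Information is measured in nats. We use the following standard facts.

- An $a\times b$ standard Gaussian matrix has norm greater than $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$.
- For $\eta\le1$, the sphere $\mathbb S^{p-1}$ has an $\eta$-net of size at most $(3/\eta)^p$.
- A law with mean $q$ has KL divergence at least $\|q\|^2/2$ from the standard Gaussian.
- A Gaussian maximizes differential entropy for a given covariance, and also for a given second-moment matrix.

### B. Proof of Intermediate Lemmas

**Proof of Lemma VI.4.** The probability that some input block is replaced by zero is at most $2ne^{-k}\le0.01$. Otherwise the first $p$ coordinates of $g$ equal

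$$g^\circ=\frac{G^\top Y}{16n\sqrt{kp}}.$$

Given $\theta$, the vector $G^\top Y$ is a sum of $N$ independent terms. Each has mean $\beta\theta$ and second moment $\beta^2(p+2)+p\le4p$. Hence

$$\mathbb E[g^\circ\mid\theta]=100\alpha\theta,\qquad\mathbb E\|g^\circ-100\alpha\theta\|^2\le\frac1{64n}\le\frac{\alpha^2}{64}.$$

By Markov's inequality, $\|g^\circ-100\alpha\theta\|>\alpha$ has probability at most $1/64$. Likewise, $\|\hat g-g\|>20\alpha$ has probability at most $1/20+N^{-5}$.

With probability at least $0.9$, the first $p$ coordinates of $\hat g$ are therefore within $21\alpha$ of $100\alpha\theta$. In that case $\langle\hat\theta,\theta\rangle\ge\sqrt{1-0.21^2}>0.97$. The expectation is at least $0.9\cdot0.97-0.1>3/4$. ∎

**Proof of Lemma VI.5.** Fix $G$. Let $\pi,\pi'$ be the densities of $(\omega,\Pi)$ under neighboring server inputs, and put $\delta'=5N^{-5}$. On their common support, $|\ln(\pi/\pi')|\le K$.

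We bound the symmetrized divergence $\int(\pi-\pi')\ln(\pi/\pi')$. The region $\pi'<\pi\le e^{2\epsilon}\pi'$ contributes at most $2\epsilon(e^{2\epsilon}-1)\le14\epsilon^2$. Where $\pi>e^{2\epsilon}\pi'$, we have $\pi-\pi'\le2(\pi-e^\epsilon\pi')$, so that region contributes at most $2\delta'K$. Exchanging $\pi$ and $\pi'$ covers the rest. The total is at most

$$28\epsilon^2+4\delta'K\le32\epsilon^2,$$

since $\delta'K=40N^{-2}\ln N\le1/n\le\epsilon^2$.

The blocks $\xi_i$ are independent of each other and of $(\omega,G,\theta)$. By the chain rule and convexity of KL divergence,

$$I(\xi;\Pi\mid\omega,G,\theta)\le\sum_iI(\xi_i;\omega,\Pi\mid G,\theta,\xi_{-i})\le32n\epsilon^2.$$

Since $q_\Pi$ is the posterior mean of $\xi$, it follows that $\mathbb E\|q_\Pi\|^2\le64n\epsilon^2$. Orthogonality of martingale differences gives the second claim. ∎

**Proof of Lemma VI.6.** For a fixed vector $u$, the field $P_{\theta^\perp}u$ has divergence $-(p-1)\langle u,\theta\rangle$ on the sphere. Integrate by parts against the likelihood of each leaf, with $u=\hat\theta$. By (5) and Lemma VI.4,

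$$\frac p2\le(p-1)\,\mathbb E\langle\hat\theta,\theta\rangle=\beta\,\mathbb E\langle\hat\theta,P_{\theta^\perp}G^\top q_\Pi\rangle\le\beta\big(\mathbb E\|P_{\theta^\perp}G^\top q_\Pi\|^2\big)^{1/2}.\tag{8}$$

Now condition on $(\omega,\theta,G\theta)$. Let $Z_1,\dots,Z_{p-1}$ be the images under $G$ of an orthonormal basis of $\theta^\perp$. These vectors and $\xi$ are independent standard Gaussians. Since transcript probabilities factor, $(Z_j)_j$ and $\xi$ remain independent given $\Pi$.

Put $\Gamma_j=\mathbb E[Z_jZ_j^\top\mid\Pi]$ and $\Xi=\operatorname{Cov}(\xi\mid\Pi)$. Both are positive definite, and

$$N=\mathbb E\langle Z_j,\xi\rangle^2=\mathbb E\operatorname{tr}(\Gamma_j\Xi)+\mathbb E\langle Z_j,q_\Pi\rangle^2.$$

Apply $x\ge1+\ln x$ to the eigenvalues of $\Gamma_j\Xi$, and then the Gaussian entropy bound:

$$\mathbb E\langle Z_j,q_\Pi\rangle^2\le-\mathbb E\ln\det\Gamma_j-\mathbb E\ln\det\Xi\le2I(Z_j;\Pi)+2I(\xi;\Pi).$$

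Independence gives $\sum_jI(Z_j;\Pi)\le V\ln2$ and $I(\xi;\Pi)\le I(\xi;\Pi\mid G)$. Sum over $j$, average over the conditioning, and use Lemma VI.5:

$$\mathbb E\|P_{\theta^\perp}G^\top q_\Pi\|^2\le2V+64pn\epsilon^2.$$

Substituting this into (8) proves the lemma. ∎

**Proof of Lemma VI.7.** Fix $\omega$. Let $\mathcal T$ be an $N^{-8}$-net of $\mathbb S^{p-1}$ with $\ln|\mathcal T|\le9p\ln N$.

*Construction.* Process the internal nodes from the root downward. Start with $S=\{0\}$ at the root, and with the parent's subspace at every other node. Suppose that some child $v$ of the current node and some $\vartheta,\psi\in\mathcal T$ satisfy

$$\big\langle c_v(\beta G\vartheta),\,GP_{(S+\mathbb R\vartheta)^\perp}\psi\big\rangle>\sqrt R\,\|c_v(\beta G\vartheta)\|.\tag{9}$$

Take the first such triple in a fixed order, and replace $S$ by $S+\operatorname{span}\{\vartheta,\psi\}$. Repeat until no triple remains, and assign the resulting subspace to the current node. Each update increases the dimension by one or two, so the process terminates.

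*Dimension.* Suppose some path has at least $\nu$ updates. Its first $\nu$ updates form a list $(v^{(j)},\vartheta_j,\psi_j)_{j\le\nu}$. There are $2^V$ paths, and the nodes of each path have $2V$ children in total. Hence there are at most $2^V(2V|\mathcal T|^2)^\nu$ possible lists.

Fix one list. The subspaces

$$E_j=\operatorname{span}\{\vartheta_1,\psi_1,\dots,\vartheta_{j-1},\psi_{j-1},\vartheta_j\}$$

are now deterministic. The restriction of $G$ to $E_j$ determines the first $j-1$ inequalities (9), and also the vector $c_{v^{(j)}}(\beta G\vartheta_j)$. The vector $GP_{E_j^\perp}\psi_j$ is independent of that restriction and has law $\mathcal N(0,\sigma^2I_N)$ with $\sigma\le1$. The $j$th inequality therefore has conditional probability at most $e^{-R/2}$.

Since $\ln(2V|\mathcal T|^2)\le22p\ln N\le R/4$, a union bound gives

$$\mathbb P(\text{some path has at least }\nu\text{ updates})\le2^Ve^{-\nu R/4}.$$

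For $\nu=\lceil4(V+5)/R\rceil$, this is at most $e^{-5}$. Outside this event, all dimensions are at most $2(\nu-1)\le8(V+5)/R$. In addition, $\|G\|\le3\sqrt N$ except with probability $e^{-N/2}$. Both properties hold with probability at least $0.99$, and we assume them from now on.

*Bound on the net.* When a node is finished, (9) fails for every $\psi\in\mathcal T$. For every $\vartheta\in\mathcal T$ and every non-root node $v$, this implies

$$\|W_{S_{v^-}}(\vartheta)G^\top c_v(\beta G\vartheta)\|\le\|P_{(S_{v^-}+\mathbb R\vartheta)^\perp}G^\top c_v(\beta G\vartheta)\|\le2\sqrt R\,\|c_v(\beta G\vartheta)\|.\tag{10}$$

*Extension to the sphere.* Let $\mathbb E_*$ denote expectation under the law of $\xi$ reweighted by $b_v(z+\xi)$. Its density with respect to the standard Gaussian is at most $e^K$. For every unit vector $u$, Jensen's inequality gives

$$\mathbb E_*\langle u,\xi\rangle^2\le4\ln\mathbb E_*e^{\langle u,\xi\rangle^2/4}\le4K+2.$$

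We have $q_v(z)=\mathbb E_*\xi$ and $\nabla q_v(z)=\operatorname{Cov}_*(\xi)-I$. Thus $q_v$ is bounded by $\sqrt{4K+2}$ and is $(4K+2)$-Lipschitz. For large $N$, the map $\theta\mapsto c_v(\beta G\theta)$ is then bounded by $N^2$ and is $N^4$-Lipschitz.

The map $W_S$ has norm at most 1 and is 4-Lipschitz on the sphere. The two outer expressions in (10) therefore have Lipschitz constants at most $N^5$ and $2N^5$. Moving from a net point to an arbitrary $\theta$ costs at most $3N^{-3}\le N^{-2}$. ∎

**Proof of Lemma VI.8.** At each leaf $v$, set $S_v=S_{v^-}+\mathbb R\hat\theta$. At each node, fix an ordered orthonormal basis of the orthogonal complement of $S_{v^-}$ in $S_v$, taking $S_{v^-}=\{0\}$ at the root.

Along the realized path, these bases form an orthonormal sequence $u_1,u_2,\dots$ of length at most $s+1$. Let $t_j$ be the depth at which $u_j$ is added, and put

$$U_j=\operatorname{span}\{u_1,\dots,u_{j-1}\},\quad\gamma_j=\langle u_j,\theta\rangle,\quad\rho_j=\operatorname{dist}(\theta,U_j),\quad\chi_j=\mathbf 1\{\rho_j\ge\tfrac12\}.$$

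If every $\chi_j$ equals 1, then $\sum_j\chi_j\gamma_j^2\ge\langle\hat\theta,\theta\rangle^2$. Otherwise the terms before the first zero sum to more than $3/4$. In both cases,

$$\sum_j\chi_j\gamma_j^2\ge\tfrac34\langle\hat\theta,\theta\rangle^2.\tag{11}$$

*Integration by parts.* Fix a subspace $U$ of dimension at most $p/2$ and a unit vector $u\perp U$. Write $D=p-\dim U$, $\gamma=\langle u,\theta\rangle$ and $\rho=\operatorname{dist}(\theta,U)$. Under the uniform law, conditioning on $P_U\theta$ leaves $P_{U^\perp}\theta$ uniform on the sphere of radius $\rho$ in $U^\perp$.

On that sphere, $W_U(\theta)u=\rho^2u-\gamma P_{U^\perp}\theta$ is a tangent field with divergence $-(D-1)\gamma$. Hence $\gamma W_U(\theta)u$ has divergence $\rho^2-D\gamma^2$. The indicator $\chi=\mathbf 1\{\rho\ge1/2\}$ is constant there. For every smooth $L$ and uniform $\theta$, we obtain

$$\mathbb E\big[\chi\,(D\gamma^2-\rho^2)\,L(\theta)\big]=\mathbb E\big[\chi\,\gamma\,\langle W_U(\theta)u,\nabla L(\theta)\rangle\big].$$

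Apply this with $L=L_v$ to every node $v$ and every vector $u$ added at $v$, taking $U$ to be the span of the vectors preceding $u$. Both $U$ and $u$ are fixed once the node is fixed. Since $L_v(\theta)$ is the probability of visiting $v$, summing and using (5) gives

$$\frac p2\,\mathbb E\sum_j\chi_j\gamma_j^2\le s+1+\mathbb E\sum_j\chi_j\gamma_j\big\langle W_{U_j}(\theta)u_j,\;\beta G^\top q_{v_{t_j}}\big\rangle.\tag{12}$$

*One martingale controls all terms.* For $0\le t<V$, let $Q_t$ be the projection onto $(S_{v_t}+\mathbb R\theta)^\perp$ if $\operatorname{dist}(\theta,S_{v_t})\ge1/2$. Otherwise let $Q_t=0$. Define

$$M_t=\beta\sum_{\tau=1}^tQ_{\tau-1}G^\top c_{v_\tau}.$$

Given $\theta$, the matrix $Q_{\tau-1}$ is determined before bit $\tau$ is sent, so $M_t$ is a martingale. Moreover, $\|Q_tx\|\le4\|W_{S_{v_t}}(\theta)x\|$ for every $x$. Hence

$$\mathbb E\|M_V\|^2\le16\beta^2\sum_t\mathbb E\|W_{S_{v_{t-1}}}(\theta)G^\top c_{v_t}\|^2.\tag{13}$$

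Suppose $\chi_j=1$. For $\tau\le t_j$ we have $S_{v_{\tau-1}}\subseteq U_j$, so $Q_{\tau-1}$ fixes $W_{U_j}(\theta)u_j$. For $\tau>t_j$ we have $u_j\in S_{v_{\tau-1}}$, so $Q_{\tau-1}u_j=0$. These two facts give

$$\big\langle W_{U_j}(\theta)u_j,\;\beta G^\top q_{v_{t_j}}\big\rangle=\langle W_{U_j}(\theta)u_j,M_{t_j}\rangle=\rho_j^2\langle u_j,M_V\rangle-\gamma_j\langle P_{U_j^\perp}\theta,M_{t_j}\rangle.$$

The $u_j$ are orthonormal and $\sum_j\gamma_j^2\le1$. By Cauchy–Schwarz and Doob's inequality, the last expectation in (12) is therefore at most

$$\mathbb E\|M_V\|+\mathbb E\max_t\|M_t\|\le3\big(\mathbb E\|M_V\|^2\big)^{1/2}.$$

Combining this with (11), (12) and (13) proves the lemma. ∎
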